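# Taking Weak Supervision Below Three Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision learns the noise rates of labeling sources without seeing a true label. Existing estimators for structured labels compare sources in triplets, and in classification three sources are known to be necessary. Is the third source still needed when the labels have geometry? We answer this for distance-based noise on homogeneous label spaces, asking for accuracy uniformly over label distributions. Three sources are necessary at every noise level exactly when the space is amenable and its noise kernels commute. Spheres and Euclidean spaces are of this kind, but hyperbolic spaces and rankings of four or more items are not. For $n$ rankings of $\rho\ge4$ items, two sources attain mean squared error $\Theta(1/(n\rho))$, the order attainable with true labels. For hyperbolic space we find the minimax risk, up to absolute constants, for every number of sources, dimension, noise level and sample size. Finally, we construct a tree on which a single source reveals its own noise rate.

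## 1 Introduction

Weak supervision (WS) builds training labels from the votes of several unreliable sources. To weight the votes, it must first learn how noisy each source is. The standard device is the *triplet*: the pairwise agreements of three conditionally independent sources determine their three accuracies [FCS+20].

Shin et al. [SLV+22] brought this device to labels in metric spaces. Vishwakarma, Roberts and Sala [VRS22] developed it further, using three-way tensors for finite spaces and a law-of-cosines invariant for spheres and hyperbolic spaces. They also proposed an extension to symmetric spaces. Their manifold estimator has a valuable feature: its error bound does not depend on the distribution of the true labels. All of these methods use three sources.

There is reason to think that three is the limit. For general class-conditional noise, three informative noisy labels are necessary and sufficient [LCZ23]. The two-source methods we know of need help from the label distribution. Some use two populations with different class frequencies [HW80, HF26]. Others treat real-valued labels with a fixed distribution [Gru48, Kot67], and deteriorate as the labels spread out. We therefore ask: **which label spaces really require a triplet?**

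The answer depends on two properties of the space, defined in Section 3. Near a generic noise level, the number of sources needed is as follows.

| | Commutative | Not commutative |
|---|---|---|
| **Amenable** | **3** (multiclass labels, $\mathbb R^k$, spheres) | **2** (rankings of four or more items) |
| **Not amenable** | **2** (hyperbolic spaces, regular trees) | **at most 2**, and sometimes **1** |

In particular, both label spaces in the experiments of [VRS22], length-four rankings and hyperbolic space, need only two sources.

**Contributions:**

- A characterization of the homogeneous label spaces that require three sources (Theorem 1).
- An optimal two-source estimator for rankings (Theorem 2).
- A label space on which one source suffices (Theorem 3).
- The exact number of sources for every Riemannian symmetric space (Theorem 4).
- Matching upper and lower bounds for noise rate recovery in hyperbolic space (Theorem 5).

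## 2 Background and Problem Setup

### 2.1 Label Spaces

A *homogeneous label space* is a metric space $(\mathcal Y,d)$ with at least two points, compact closed balls and a transitive isometry group $G$. It carries an invariant measure $dy$, unique up to scale. We require that the volume $V(r)$ of a ball of radius $r$ grow at most exponentially, and we fix a base point $o$.

This class contains all connected homogeneous Riemannian manifolds and all connected, locally finite, vertex-transitive graphs. It includes rankings, graphs on a fixed vertex set under Hamming distance, spheres and hyperbolic spaces.

### 2.2 Weak Supervision

We use the noise model of [SLV+22, VRS22] with conditionally independent sources. A hidden label $y$ is drawn from an unknown prior $\mu$. Source $a\in\{1,\dots,m\}$ casts a vote $\lambda_a$ with density $K_{\theta_a}(y,\cdot)$, where

$$K_\theta(y,x)=\frac{e^{-\theta d^2(y,x)}}{Z(\theta)}.$$

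Each $K_\theta$ is a symmetric Markov kernel. Kernels are multiplied by $KK'(x,z)=\int K(x,y)K'(y,z)\,dy$, and $\dot K_\theta$ denotes $\partial_\theta K_\theta$.

The parameters $\boldsymbol\theta=(\theta_1,\dots,\theta_m)$ lie in a known compact interval $I\subset(0,\infty)$ of positive length. We observe $n$ independent vote vectors, each with law $P_{\mu,\boldsymbol\theta}$. Since the sources play symmetric roles, we define the minimax risk through the first:

$$\mathcal R_m=\inf_{\hat\theta}\ \sup_{\mu}\ \sup_{\boldsymbol\theta\in I^m}\mathbb E(\hat\theta-\theta_1)^2 .$$

Let $m^*(\mathcal Y,I)$ be the least $m$ for which $\mathcal R_m\to0$ as $n\to\infty$.

**What is $m^*$, and how small can $\mathcal R_m$ be?**

## 3 Noise Rate Recovery in Homogeneous Spaces

**Roadmap.** The agreement of two sources measures their combined noise. The difficulty is to divide that noise between them. We first describe two properties that together make this impossible. We then give a two-source invariant, and finally show that the failure of either property lets two sources succeed. Proofs are in the Appendix.

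### 3.1 Amenability and Commutativity

We call $\mathcal Y$ *commutative* if $K_\theta K_{\theta'}=K_{\theta'}K_\theta$ for all $\theta,\theta'>0$. This holds whenever any two points can be exchanged by an isometry, since the invariant kernel $K_\theta K_{\theta'}$ is then symmetric.

We call $\mathcal Y$ *amenable* if it has asymptotically uniform priors, that is, probability densities $p_j$ with

$$\iint_{d(x,y)\le r}|p_j(x)-p_j(y)|\,dx\,dy\to0\quad\text{for every }r. \tag{1}$$

This is Reiter's condition. Compact spaces, Euclidean spaces and their products satisfy it.

Under such priors, two sources reveal only the product $K_{\theta_1}K_{\theta_2}$. If the factors commute, we cannot even tell which source is better. This use of amenability follows the Hunt–Stein theory [BM81].

### 3.2 A Two-Source Invariant

Let $H\le G$ be a closed transitive subgroup with left Haar measure $dh$. There is a continuous homomorphism $\chi:H\to(0,\infty)$ with $\int f(h^{-1})\,dh=\int f(h)\chi(h)\,dh$. The group is *unimodular* if $\chi\equiv1$. Since $\chi$ is trivial on the compact stabilizer of $o$, we may define $\beta(ho)=\log\chi(h)$.

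**Lemma 1.** *Let $D=\beta(\lambda_1)-\beta(\lambda_2)$. For every prior and every integer $J\ge1$,*

$$\mathbb E\,e^{2J(\beta(\lambda_1)-\beta(y))}=\prod_{j=0}^{J-1}\frac{\mathbb E\,e^{-(2j+1)D}}{\mathbb E\,e^{2jD}}.$$

*If $H$ is not unimodular, then $\mathcal R_2=O(1/n)$ for every $I$.*

The left side describes the first source alone, and the right side is observable.

*Example:* Take the upper half-plane model of the hyperbolic plane, with $H$ the maps $z\mapsto az+b$, $a>0$. Then $\beta=\log\operatorname{Im}$, and the case $J=1$ amounts to

$$\mathbb E\cosh d(\lambda_1,y)=\mathbb E\left[\frac{\operatorname{Im}\lambda_2}{\operatorname{Im}\lambda_1}\right].$$

Indeed, a vote at distance $r$ in direction $\alpha$ has $\operatorname{Im}y/\operatorname{Im}\lambda=\cosh r-\cos\alpha\sinh r$. Averaged over $\alpha$, this equals $\cosh r$, while its reciprocal averages to $1$. The left side is the quantity that [VRS22] recover from a triplet.

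### 3.3 Counting Sources

**Theorem 1.** *Let $\mathcal Y$ be a homogeneous label space.*

*(a) For every $I$, $\mathcal R_3=O(1/n)$.*

*(b) If $\mathcal Y$ is amenable or commutative, then $m^*\ge2$ for every $I$. If it is both, then $m^*=3$ for every $I$.*

*(c) Suppose $\mathcal Y$ is not amenable or not commutative. Then there is a set $\Theta_0$, with no accumulation point in $(0,\infty)$, such that every $\theta_0\notin\Theta_0$ is interior to an interval $I$ on which $\mathcal R_2=O(1/n)$.*

Thus $m^*=3$ on every interval if and only if $\mathcal Y$ is amenable and commutative. Part (c) uses two mechanisms. Without commutativity, the product $K_{\theta_1}K_{\theta_2}$ records the order of its factors. Without amenability, the noise has a drift that is the same from every label, and two sources can compare their drifts.

Part (c) is local in the noise level. The next example shows that it cannot hold on every interval.

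*Example:* Give the dihedral group of order eight a left-invariant metric. Let the squared distance from the identity be $4$ for the nontrivial rotations, and $2,3,6,4$ for the reflections $s_0,s_1,s_2,s_3$ in cyclic order. All nonzero distances are within a factor of two, so this is a metric.

The group has one irreducible representation of dimension greater than one. With $q=e^{-\theta}$, the kernel $Z(\theta)K_\theta$ acts there as a scalar plus $(q^2-q^6)s_0+(q^3-q^4)s_1$. Two kernels therefore commute exactly when they have the same coefficient ratio $q^{-1}+1+q+q^2$. This function has a strict minimum at some $q_0\in(0,1)$. So the space is not commutative, but every neighborhood of $-\log q_0$ contains a commuting pair of distinct parameters. By the proof of (b), $m^*=3$ on each such neighborhood.

## 4 Discrete Label Spaces: Rankings and Trees

### 4.1 Two Sources for Rankings

Let $\mathcal Y=S_\rho$ with $d=\sqrt{d_\tau}$, where $d_\tau$ is the Kendall distance. Then $K_\theta$ is the Mallows model.

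**Theorem 2.** *Fix any $I$. If $\rho\in\{2,3\}$, then $m^*=3$. If $\rho\ge4$, then $m^*=2$, and for all $n\ge1$,*

$$\frac{c}{n\rho}\le\mathcal R_2\le\frac{C}{n\rho},$$

*where $c,C>0$ depend only on $I$. The lower bound holds even if the true labels are revealed.*

For comparison, [SLV+22] obtain error of order $n^{-1/4}$ from three sources and a known two-point prior. The three-source bound of [VRS22] has a term that does not vanish with $n$. Theorem 2 is informative even for $n=1$: a single pair of long rankings determines both noise rates accurately.

Products of two Mallows permutations have been studied at the level of their limiting shape [Jin17]. Our estimator instead counts local patterns in the second vote relative to the first. The pattern $2413$ is more likely than its inverse $3142$ exactly when the first source is the more accurate one.

### 4.2 One Source for a Tree

By Theorem 1(b), one source can suffice only in a space that is neither amenable nor commutative. Let $\mathcal T_L$ be the vertex set, with the path metric, of the infinite tree in which every vertex meets $N$ edges of length $L$ and $N$ edges of length $\sqrt{L^2+1}$. Take $N=\lceil e^{5L^2/2}\rceil$.

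**Theorem 3.** *For all sufficiently large $L$, the homogeneous label space $\mathcal T_L$ has $\mathcal R_1=O(1/n)$ on $I=[1,2]$.*

A typical vote crosses one edge, and that edge almost always leads away from the root. We can then read off its length from the vote alone. The proof shows that no prior can exploit the rare exceptions to imitate another value of $\theta$, however close.

## 5 Manifold-Valued Label Spaces: Source Counts and Optimal Rates

**Symmetric spaces.** For the class proposed in [VRS22], there are no exceptional noise levels.

**Theorem 4.** *Suppose any two points of the homogeneous label space $\mathcal Y$ can be exchanged by an isometry, as in every Riemannian symmetric space. Fix any $I$. If $\mathcal Y$ is amenable, then $m^*=3$. Otherwise $m^*=2$ and $\mathcal R_2=O(1/n)$.*

*In particular, a simply connected symmetric space has $m^*=2$ if it has a factor of noncompact type, and $m^*=3$ if it does not.*

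So the triplet in [VRS22] is necessary on spheres and unnecessary on hyperbolic spaces.

**Hyperbolic space.** Here we can determine the risk itself.

**Theorem 5.** *Let $\mathcal Y=\mathbb H^k$ have curvature $-1$, and let $I=[\theta,2\theta]$. For all $k\ge2$, $\theta>0$ and $n\ge1$, up to absolute constants,*

$$\frac{\mathcal R_m}{\theta^2}\asymp\begin{cases}1,&m=1,\\[2pt] \min\left\{1,\dfrac{\theta}{nk^2}\right\},&m=2,\\[8pt] \dfrac{\theta}{nk(k+\theta)},&m\ge3.\end{cases}$$

*The last expression is also the order of the minimax risk when the true labels are revealed.*

**Implications and Tradeoffs:** The three-source bound of [VRS22] grows exponentially with the largest distance between votes, which for noisy sources is at least of order $k/\theta$. Theorem 5 shows that no exponential factor is needed. Its upper bounds also apply to the relative squared error of their mean parameter $\mathbb E\,d^2(\lambda_a,y)$, by (6) below.

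The theorem also gives the value of a third source. For large $n$, it reduces the risk by a factor of order $1+\theta/k$. When $\theta\le k$, two sources are therefore as good as ground truth, up to a constant. When $\theta\gg k$, the space is nearly flat at the scale of the noise, and the Euclidean obstruction gradually returns.

## 6 Conclusion

Triplets are forced by amenability and commutativity together, and natural structured label spaces lack one or the other. For rankings and hyperbolic space we obtained optimal rates. Our results concern noise rate recovery with conditionally independent sources, and we have not studied downstream training. Two questions remain open: whether nonamenability alone gives $m^*\le2$ on every interval, and which spaces admit a single source.

# Appendix

Section A lists notation and Section B collects estimation tools. Sections C, D and E prove the results of Sections 3, 4 and 5. Unless stated otherwise, constants may depend on $\mathcal Y$, $I$ and $m$, but not on $n$ or the prior.

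## A Glossary

| Symbol | Meaning |
|---|---|
| $G$, $o$, $V(r)$ | isometry group, base point, ball volume |
| $K_\theta$, $\dot K_\theta$ | noise kernel and its derivative in $\theta$ |
| $P_{\mu,\boldsymbol\theta}$ | law of the votes on one label |
| $\mathcal R_m$, $m^*$ | minimax risk, number of sources needed |
| $\Delta(\boldsymbol\theta,\boldsymbol\theta')$ | $\inf_{\mu,\mu'}\lVert P_{\mu,\boldsymbol\theta}-P_{\mu',\boldsymbol\theta'}\rVert_1$ |

## B Estimation Tools

The first lemma is standard. Part (ii) uses the tournament construction of Le Cam and Birgé [Bir06].

**Lemma 2.**

*(i) If $\Delta(\boldsymbol\theta,\boldsymbol\theta')=0$ for a pair in $I^m$, then $\mathcal R_m\ge\|\boldsymbol\theta-\boldsymbol\theta'\|_\infty^2/4$ for all $n$.*

*(ii) If $\Delta(\boldsymbol\theta,\boldsymbol\theta')\ge c\|\boldsymbol\theta-\boldsymbol\theta'\|$ throughout $I^m$, then $\mathcal R_m=O(1/n)$.*

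*(iii) Suppose a vector statistic has total variance at most $v$ and a mean $\Phi(\boldsymbol\theta)$ that does not depend on the prior. If $\|\Phi(\boldsymbol\theta)-\Phi(\boldsymbol\theta')\|\ge\gamma\|\boldsymbol\theta-\boldsymbol\theta'\|$ throughout $I^m$, then $\mathcal R_m\le4v/(\gamma^2n)$.*

*Proof.* Part (i) is the two-point bound, since the laws of the whole sample can be made arbitrarily close. For (iii), choose the parameter whose image under $\Phi$ is nearest to the sample mean.

For (ii), take a grid of mesh $n^{-1/2}$ in $I^m$. For distinct grid points $u,w$, the convex sets $\{P_{\mu,u}\}_\mu$ and $\{P_{\mu,w}\}_\mu$ are $\Delta(u,w)$ apart in $L^1$. Hahn–Banach gives a function bounded by $1$ whose means on the two sets are separated by a gap of that length. Choose a winner between $u$ and $w$ by comparing its sample mean with the midpoint of the gap.

Let $\operatorname{rad}(u)$ be the largest distance from $u$ to a point that beats it, or $0$ if there is none. Output a minimizer $\hat u$ of $\operatorname{rad}$. If $u$ is the grid point nearest the truth, then $\|\hat u-u\|\le\max\{\operatorname{rad}(\hat u),\operatorname{rad}(u)\}=\operatorname{rad}(u)$.

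The map $\boldsymbol\theta\mapsto P_{\mu,\boldsymbol\theta}$ is Lipschitz into $L^1$, uniformly in $\mu$. So by Hoeffding's inequality, $w$ beats $u$ with probability at most $e^{-c'n\|u-w\|^2}$ once $\|u-w\|\ge Cn^{-1/2}$. Summing over the grid gives $\mathbb E\operatorname{rad}(u)^2=O(1/n)$. ∎

**Lemma 3.** *Both partial derivatives of $K_{\theta_1}K_{\theta_2}(o,o)$ are positive. For small enough $r>0$, the same is true on $I^2$ of $A(\theta_1,\theta_2)=\mathbb P(d(\lambda_1,\lambda_2)\le r)$, which does not depend on the prior.*

*Proof.* We have $K_{\theta_1}K_{\theta_2}(o,o)=Z(\theta_1+\theta_2)/(Z(\theta_1)Z(\theta_2))$. The first claim follows from strict convexity of $\log Z$. By homogeneity,

$$\frac{A(\theta_1,\theta_2)}{V(r)}=\int K_{\theta_1}(o,x)\,\frac1{V(r)}\int_{B(x,r)}K_{\theta_2}(o,x')\,dx'\,dx .$$

The functions $K_\theta(o,\cdot)$ and $\dot K_\theta(o,\cdot)$ are Lipschitz and integrable, uniformly for $\theta\in I$. Hence the right side tends to $K_{\theta_1}K_{\theta_2}(o,o)$ in $C^1(I^2)$ as $r\to0$. ∎

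**Lemma 4.** *Let $A\in C^1(I^2)$ have both partial derivatives in $[\gamma,C\gamma]$, and let $\ell\in C^1(I)$ satisfy $|\ell'|\ge\gamma>0$. Each of the maps*

$$(\theta_1,\theta_2,\theta_3)\mapsto\big(A(\theta_a,\theta_b)\big)_{a<b},\qquad(\theta_1,\theta_2)\mapsto\big(A(\theta_1,\theta_2),\ \ell(\theta_1)-\ell(\theta_2)\big)$$

*multiplies distances by at least $c\gamma$, where $c>0$ depends only on $C$.*

*Proof.* Let $\delta_a$ be the change in $\theta_a$. If $\delta_a\delta_b\ge0$, then $A(\theta_a,\theta_b)$ changes by at least $\gamma(|\delta_a|+|\delta_b|)$. Among three coordinates some pair has this property, and either remaining equation then controls the third coordinate. With two coordinates and $\delta_1\delta_2<0$, the difference $\ell(\theta_1)-\ell(\theta_2)$ changes by at least $\gamma(|\delta_1|+|\delta_2|)$. ∎

## C Proofs for Homogeneous Spaces

### Proof of Lemma 1

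We may normalize $dh$ so that $h\mapsto ho$ pushes it to $dy$. For an $H$-invariant $F\ge0$ we have $F(o,ho)=F(h^{-1}o,o)$, and so

$$\int F(o,y)\,dy=\int F(y,o)\,e^{\beta(y)}\,dy. \tag{2}$$

This is the mass transport principle [BLPS99]. Note also that $\beta(hx)=\beta(ho)+\beta(x)$.

Taking $F=\mathbf 1\{d\le r\}$ gives $\int_{B(o,r)}e^\beta=V(r)$. Hence

$$e^{\beta(y)}V(1)=\int_{B(y,1)}e^\beta\le V(d(o,y)+1).$$

Since $-\beta(ho)=\beta(h^{-1}o)$, we get $|\beta(y)|\le C(1+d(o,y))$. All exponential moments below are therefore bounded uniformly on $I$.

The increments $\beta(\lambda_a)-\beta(y)$ are independent, and their laws do not depend on $y$. Let $\phi_a(s)$ be their moment generating functions. Applying (2) to $F(x,y)=K_{\theta_a}(x,y)e^{s(\beta(y)-\beta(x))}$ gives $\phi_a(s)=\phi_a(1-s)$, a symmetry familiar from nonunimodular percolation [Hut20]. Consequently

$$\frac{\mathbb E\,e^{-(s+1)D}}{\mathbb E\,e^{sD}}=\frac{\phi_1(-s-1)\,\phi_2(s+1)}{\phi_1(s)\,\phi_2(-s)}=\frac{\phi_1(s+2)}{\phi_1(s)}.$$

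Multiplying over $s=0,2,\dots,2J-2$ proves the identity.

Next, $\partial_{\theta_1}\log\phi_1(s)$ is the mean of $d^2(o,\cdot)$ under $K_{\theta_1}(o,\cdot)$, minus its mean under the same law tilted by $e^{s\beta}$. If $H$ is not unimodular, then $\beta$ is unbounded above. The tilted law then leaves every compact set as $s\to\infty$, uniformly for $\theta_1\in I$. So for large $J$, $\partial_{\theta_1}\log\phi_1(2J)\le-1$ on $I$.

Thus $\theta_1$ is a Lipschitz function of finitely many moments $\mathbb Ee^{sD}$. By symmetry so is $\theta_2$, and Lemma 2(iii) applies. ∎

### Proof of Theorem 1

**Part (a).** Apply Lemmas 3, 4 and 2(iii) to the three indicators $\mathbf 1\{d(\lambda_a,\lambda_b)\le r\}$.

**Part (b).** If $\mathcal Y$ is commutative, one source with parameter $\theta$ and prior $K_{\theta'}(o,\cdot)$ has the same law as one with parameter $\theta'$ and prior $K_\theta(o,\cdot)$. So $\Delta(\theta,\theta')=0$.

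If $\mathcal Y$ is amenable, then (1) and a truncation of the tail of $K_\theta$ give

$$\varepsilon_j(\theta):=\iint K_\theta(x,y)\,|p_j(x)-p_j(y)|\,dx\,dy\to0 .$$

Under the prior $p_j$, the law of one vote is within $\varepsilon_j(\theta)$ of $p_j$ in $L^1$. Again $\Delta(\theta,\theta')=0$.

Under the same prior, two votes have density $\int p_j(y)K_{\theta_1}(y,x)K_{\theta_2}(y,x')\,dy$. This is within $\varepsilon_j(\theta_1)$ of $p_j(x)\,K_{\theta_1}K_{\theta_2}(x,x')$. Therefore $\Delta((\theta_1,\theta_2),(\theta_2,\theta_1))=0$ whenever the two kernels commute. Lemma 2(i) gives both claims.

**Part (c).** If $G$ is not unimodular, use Lemma 1. Two cases remain.

*Case 1: $G$ is unimodular and $\mathcal Y$ is not commutative.* Put $\Pi(\boldsymbol\theta)=K_{\theta_1}K_{\theta_2}(o,\cdot)\in L^1$. For a bounded $G$-invariant $\psi$, apply (2) to the positive and negative parts of

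$$F(y,x)=K_{\theta_1}(y,x)\int K_{\theta_2}(y,x')\,\psi(x,x')\,dx'.$$

This gives $\mathbb E\,\psi(\lambda_1,\lambda_2)=\int\Pi(\boldsymbol\theta)(x')\,\psi(o,x')\,dx'$ for every prior. Choosing $\psi=\operatorname{sign}(K_{\theta_1}K_{\theta_2}-K_{\theta_1'}K_{\theta_2'})$ yields

$$\Delta(\boldsymbol\theta,\boldsymbol\theta')\ge\|\Pi(\boldsymbol\theta)-\Pi(\boldsymbol\theta')\|_1 .$$

The map $\Pi$ is $C^1$. With $K=K_{\theta_0}$, its differential at $(\theta_0,\theta_0)$ sends $(u,v)$ to $(u\dot KK+vK\dot K)(o,\cdot)$. If this continuous function vanishes, evaluation at $o$ and Lemma 3 give $v=-u$. Invariance then gives $u[\dot K,K]=0$.

So whenever $[\dot K_{\theta_0},K_{\theta_0}]\neq0$, the differential is injective. Then $\Pi$ is bi-Lipschitz on a small square around $(\theta_0,\theta_0)$, and Lemma 2(ii) applies.

By Schur's test, $\theta\mapsto K_\theta$ is a real-analytic family of bounded self-adjoint operators on $L^2$. It therefore suffices to show that $[\dot K_\theta,K_\theta]$ is not identically zero. Suppose it is. We show that all the kernels commute, which for matrices is a theorem of Goff [Gof81].

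Fix $\theta$, and assume inductively that the derivatives $K^{(1)},\dots,K^{(j-1)}$ commute with $K=K_\theta$. Differentiating $[\dot K,K]=0$ a total of $j-1$ times expresses $B=[K^{(j)},K]$ through commutators of these lower derivatives. So $B$ commutes with $K$, and

$$e^{-itK}K^{(j)}e^{itK}=K^{(j)}+itB\qquad(t\in\mathbb R).$$

The left side has bounded norm, so $B=0$. By analyticity, $K_\theta$ commutes with every $K_{\theta'}$, a contradiction.

*Case 2: $\mathcal Y$ is commutative and not amenable.* We construct a $1$-Lipschitz function $b$ with $b(o)=0$ and constants $\ell(\theta)$ such that

$$K_\theta b=b+\ell(\theta)\quad\text{for all }\theta>0,\qquad \ell(1)>0. \tag{3}$$

For a single random walk on a group, a function of this kind appears in [KL07].

First, $\|K_1\|<1$ on $L^2$. Otherwise there are unit vectors $f_j\ge0$ with $\iint K_1(x,y)(f_j(x)-f_j(y))^2\to0$. By Cauchy–Schwarz, $p_j=f_j^2$ would satisfy (1).

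Let $X_N$ be the $K_1$-walk from $o$, and let $a_N=\mathbb E\,d(o,X_N)\le Na_1$. For small $\varepsilon>0$,

$$\mathbb P\big(d(o,X_N)\le\varepsilon N\big)\le\|K_1(o,\cdot)\|_2\,\|K_1\|^{N-1}\,V(\varepsilon N)^{1/2}\to0 .$$

Hence $\liminf a_N/N>0$.

Second, the distance $d$, viewed as a kernel, commutes with every $K_\theta$. Indeed, each kernel $1-e^{-td^2}$ does, and

$$d=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-td^2})\,t^{-3/2}\,dt .$$

For each convex combination $M$ of finite products of noise kernels, put

$$f_M(x)=\int\big(d(x,z)-d(o,z)\big)M(z,o)\,dz .$$

These functions are $1$-Lipschitz and vanish at $o$. Their closure $\mathcal F$ under locally uniform convergence is compact and convex. The maps $f\mapsto K_\theta f-K_\theta f(o)$ are continuous and affine, and they commute. They send $f_M$ to $f_{K_\theta M}$, so they preserve $\mathcal F$.

The averages $b_N=N^{-1}\sum_{j=1}^Nf_{K_1^j}$ lie in $\mathcal F$ and satisfy

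$$K_1b_N-b_N=\frac{f_{K_1^{N+1}}-f_{K_1}+a_{N+1}-a_1}{N}.$$

Passing to a subsequence, we find $\ell_1>0$ such that $\{f\in\mathcal F:K_1f=f+\ell_1\}$ is nonempty. This set is compact, convex and preserved by all the maps above. The Markov–Kakutani theorem gives a common fixed point $b$ in it, which proves (3).

The function $\ell(\theta)=K_\theta b(o)$ is analytic. Also $|\ell(\theta)|\le\int K_\theta(o,x)\,d(o,x)\,dx\to0$ as $\theta\to\infty$. So $\ell$ is nonconstant, and the zeros of $\ell'$ do not accumulate in $(0,\infty)$.

Under every prior, $b(\lambda_1)-b(\lambda_2)$ has mean $\ell(\theta_1)-\ell(\theta_2)$ and second moment at most $\mathbb E\,d^2(\lambda_1,\lambda_2)\le C$. Lemmas 3, 4 and 2(iii) give $\mathcal R_2=O(1/n)$ on any $I$ where $\ell'$ does not vanish. ∎

## D Proofs for Discrete Label Spaces

### Proof of Theorem 2

Finite spaces are amenable, so $m^*\ge2$. Under $d_\tau$, the spaces $S_2$ and $S_3$ are an edge and a hexagon. They are commutative, so $m^*=3$. Now let $\rho\ge4$. Constants in this proof depend only on $I$.

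Write rankings as sequences of items. Put $p=e^{-\theta_1}$, $q=e^{-\theta_2}$ and $t=pq$. For $w\in S_j$ define

$$N(w)=\sum_{y\in S_j}p^{d_\tau(\mathrm{id},y)}\,q^{d_\tau(y,w)} .$$

Let $W$ be $\lambda_2$ with each item renamed by its position in $\lambda_1$. Renaming items is an isometry, so $\mathbb P(W=w)\propto N(w)$ under every prior.

*Step 1: blocks.* Suppose $w$ maps an interval $B$ to itself, with pattern $w_B$. Describe $y$ by the relative order $y_B$ of the items of $B$ and by the positions of all other items. In both $\mathrm{id}$ and $w$, an item outside $B$ comes before all of $B$ or after all of $B$. So disagreements on pairs not contained in $B$ depend on neither $y_B$ nor $w_B$. Hence

$$N(w)=N(w_B)\times(\text{a factor independent of }w_B). \tag{4}$$

*Step 2: four items determine $(p,q)$.* By (4) and direct summation over $S_2$ and $S_3$,

$$u:=\frac{N(2134)}{N(1234)}=\frac{p+q}{1+t},\qquad v:=\frac{N(2314)}{N(1234)}=\frac{(p+q)^2-t}{1+t+t^2}.$$

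Here $1-v=(1-p^2)(1-q^2)/(1+t+t^2)>0$, and

$$\frac{t}{(1+t)^2}=\frac{u^2-v}{1-v}.$$

Since $0<t<1$, both $t$ and $p+q$ are smooth functions of $(u,v)$.

The ranking $2413$ inverts the item pairs $12,14,34$. Let $n_{ij}$ count the $y\in S_4$ that invert $i$ of these pairs and $j$ of the other three. Listing the 24 rankings gives

| $n_{ij}$ | $i=0$ | $i=1$ | $i=2$ | $i=3$ |
|---|---|---|---|---|
| $j=0$ | 1 | 2 | 1 | 1 |
| $j=1$ | 1 | 2 | 2 | 2 |
| $j=2$ | 2 | 2 | 2 | 1 |
| $j=3$ | 1 | 1 | 2 | 1 |

We have $N(2413)=\sum n_{ij}\,p^iq^{3-i}t^j$. Passing to the inverse $3142$ exchanges $p$ and $q$. Therefore

$$\begin{aligned}N(2413)-N(3142)&=t(1-t^3)(q-p)-t(1-t)(q^3-p^3)\\&=(q-p)\,t(1-t)(1-p^2)(1-q^2).\end{aligned}$$

Now $N(1234)$ depends only on $t$, and $(1-p^2)(1-q^2)=(1+t)^2-(p+q)^2$. So $q-p$, and hence $(\theta_1,\theta_2)$, is a smooth function of the ratios $N(w)/N(1234)$.

*Step 3: estimation.* For $w\in S_4$, let $X_w$ count the intervals of length four that $W$ maps to themselves with pattern $w$. By (4), $\mathbb EX_w=\gamma\rho N(w)$ for some $\gamma\le1$ independent of $w$. We show that $\gamma\ge c$ and $\operatorname{Var}X_w\le C\rho$.

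We may take $y=\mathrm{id}$. A Mallows vote with parameter $p$ is generated by inserting items $1,\dots,\rho$ in turn, with item $j$ placed ahead of $J_j$ earlier items [DPR04]. The $J_j$ are independent, and $\mathbb P(J_j=l)\propto p^l$ for $0\le l<j$. In particular, $\mathbb P(J_j\ge l)\le p^l$.

The vote fixes positions $i,\dots,i+3$ if $J_j=0$ for these four items and $J_j<j-i-3$ for all later items. This has probability at least $(1-p)^4\prod_{l\ge1}(1-p^l)$. Applying this to both votes gives $\mathbb EX_{1234}\ge c(\rho-3)$, so $\gamma$ is bounded below.

Replacing one $J_j$ by $J_j'$ changes the final vote in at most $|J_j-J_j'|+1$ positions, because later insertions occur at the same places. Each term of $X_w$ depends on the two votes only at four consecutive positions. So $X_w$ changes by at most $4(|J_j-J_j'|+1)$, and the Efron–Stein inequality gives $\operatorname{Var}X_w\le C\rho$.

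Thus the sample mean of $(X_w/\rho)_w$ has mean squared error at most $C/(n\rho)$. Take a nearest point in the compact set $\{(\gamma N(w))_w:\gamma\in[c,1],\ \boldsymbol\theta\in I^2\}$. By Step 2, $\boldsymbol\theta$ is a Lipschitz function on this set. This proves the upper bound.

*Step 4: lower bound.* With known labels, $d_\tau(y,\lambda_1)=\sum_jJ_j$ has variance at most $C\rho$. Changing $\theta_1$ by $\delta$ therefore costs Kullback–Leibler divergence at most $Cn\rho\delta^2$. Apply the two-point bound with $\delta=c/\sqrt{n\rho}$. ∎

### Proof of Theorem 3

Let $M_1$ and $M_2$ be the kernels that cross a uniformly chosen short edge and long edge, respectively. Let $w_j$ be the sum of $e^{-\theta d^2(o,x)}$ over the vertices $j$ edges from $o$. Then $w_1=Ne^{-\theta L^2}(1+e^{-\theta})$. For $\theta\in[1,2]$ and $j\ge2$,

$$\frac{w_0}{w_1}\le e^{-L^2/2},\qquad\frac{w_j}{w_1}\le2(2N)^{j-1}e^{-(j^2-1)L^2}\le2\big(4e^{-L^2/2}\big)^{j-1}.$$

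Differentiating a normalized weight $e^{-\theta d^2}/w_1$ at level $j$ multiplies it by at most $(j^2+1)(L^2+1)$ in absolute value. Hence, with $g(\theta)=1/(1+e^{-\theta})$,

$$K_\theta=g(\theta)M_1+(1-g(\theta))M_2+E_\theta,$$

where the rows of $E_\theta$ and $\dot E_\theta$ have $\ell^1$ norm at most $\varepsilon_L$, and $\varepsilon_L\to0$ as $L\to\infty$.

We claim that for all finite signed measures $\alpha_1,\alpha_2$,

$$\|\alpha_1M_1+\alpha_2M_2\|_1\ge(1-2/N)\big(\|\alpha_1\|_1+\|\alpha_2\|_1\big). \tag{5}$$

Root the tree at $o$. Each other vertex has one parent, joined to it by one type of edge. So the moves away from the root never cancel. They carry at least a fraction $1-1/N$ of the absolute mass, and the remaining moves carry at most $1/N$. This proves (5). It says that one measure on the tree can encode two, in the spirit of the Ornstein–Weiss example [OW87].

Fix priors $\mu,\mu'$ and parameters $\theta\ne\theta'$. Put $\nu=\mu-\mu'$, $\nu'=(\theta-\theta')\mu'$, $g=g(\theta)$, and

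$$h=\frac{g(\theta)-g(\theta')}{\theta-\theta'}\ge\frac1{10},\qquad \alpha_1=g\nu+h\nu',\qquad\alpha_2=(1-g)\nu-h\nu'.$$

Then $\mu K_\theta-\mu'K_{\theta'}$ equals $\alpha_1M_1+\alpha_2M_2$, up to an error of norm at most $\varepsilon_L(\|\nu\|_1+\|\nu'\|_1)$. Since $\nu=\alpha_1+\alpha_2$ and $h\nu'=(1-g)\alpha_1-g\alpha_2$, we have

$$\|\nu\|_1+\|\nu'\|_1\le11\big(\|\alpha_1\|_1+\|\alpha_2\|_1\big).$$

By (5), for large $L$,

$$\|\mu K_\theta-\mu'K_{\theta'}\|_1\ge\Big(\frac{1-2/N}{11}-\varepsilon_L\Big)\big(\|\nu\|_1+\|\nu'\|_1\big)\ge\frac{|\theta-\theta'|}{12}.$$

Lemma 2(ii) completes the proof. ∎

## E Proofs for Manifold-Valued Label Spaces

### Proof of Theorem 4

The space is commutative. So Theorem 1 gives $m^*\ge2$ and settles the amenable case.

All invariant kernels are symmetric, so they commute. That is, $G$ and the stabilizer $G_o$ form a Gelfand pair. Monod's theorem [Mon20] states that for every Gelfand pair $(G,G_o)$ there is a closed amenable subgroup $H$ with $G=G_oH$. This $H$ is transitive. If it is not unimodular, Lemma 1 applies.

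Suppose $H$ is unimodular. Reiter's property of $H$, composed with inversion, gives probability densities $f_j$ with $\int|f_j(hg)-f_j(h)|\,dh\to0$, uniformly for $g$ in compact sets. Let $p_j(ho)$ be the average of $f_j$ over $h(H\cap G_o)$. The integral in (1) equals

$$\int_{d(o,go)\le r}\int_H|p_j(ho)-p_j(hgo)|\,dh\,dg,$$

which tends to zero. So $\mathcal Y$ is amenable.

A simply connected symmetric space is a product of a compact factor, a Euclidean factor and a factor of noncompact type. If the last is trivial, the space is amenable. Otherwise the Iwasawa group $AN$ of that factor acts transitively on it and is not unimodular. Lemma 1 applies to the product of $AN$ with the isometry groups of the other factors. ∎

### Proof of Theorem 5

All constants in this proof are absolute. Given $y$, the vote $\lambda_a$ lies at distance $r_a$ in an independent uniform direction $v_a$. We write $\omega$ for a coordinate of a uniform unit vector in $\mathbb R^k$. It has $\mathbb E\omega^2=1/k$ and density at most $C\sqrt k\,(1-\omega^2)^{(k-3)/2}$.

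Always $\mathcal R_m\le\theta^2$. For $m=1$, the proof of Theorem 1(b) gives $\mathcal R_1\ge\theta^2/4$.

*Step 1: the radial law.* For a parameter $\vartheta\in I$, the radius has density $f\propto e^{-U}$, where $U(r)=\vartheta r^2-(k-1)\log\sinh r$. Its mode satisfies

$$r_*\tanh r_*=\frac{k-1}{2\vartheta},\qquad\text{so}\qquad r_*^2\asymp\frac{k(k+\theta)}{\theta^2}.$$

The second derivative $U''=2\vartheta+(k-1)/\sinh^2r$ is at least $2\vartheta$ everywhere and at most $4\vartheta$ for $r\ge r_*$. Hence $f(r)\lesssim\sqrt\theta\,e^{-\theta(r-r_*)^2}$ everywhere, and $f\gtrsim\sqrt\theta$ on $[r_*,r_*+\theta^{-1/2}]$. It follows that

$$\|r-r_*\|_8\lesssim\theta^{-1/2},\quad\|r\|_2\asymp\|r\|_8\asymp r_*,\quad\|\tanh r\|_4^2\lesssim\frac k{k+\theta},\quad\operatorname{Var}(r^2)\lesssim\frac{r_*^2}{\theta}. \tag{6}$$

In particular, $|\partial_\vartheta\log\mathbb Er^2|=\operatorname{Var}(r^2)/\mathbb Er^2\lesssim1/\theta$, which justifies the remark on mean parameters.

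Since $|\log\cosh r-\log\cosh r_*|\le|r-r_*|(\tanh r+\tanh r_*)$, we also have

$$\operatorname{Var}(\log\cosh r)\lesssim\frac{k}{\theta(k+\theta)},\qquad\operatorname{Cov}(\log\cosh r,\ r^2)\asymp\frac{k}{\theta^2}. \tag{7}$$

The upper bound on the covariance is Cauchy–Schwarz. For the lower bound, use

$$\operatorname{Cov}(g(r),r^2)=\tfrac12\,\mathbb E\big[(g(r)-g(r'))(r^2-r'^2)\big] \tag{8}$$

with $r'$ an independent copy. With constant probability, both radii exceed $r_*$ and they differ by at least $\theta^{-1/2}/3$. The integrand is nonnegative, and on this event it is $\gtrsim r_*\tanh r_*/\theta$.

*Step 2: upper bounds.* In hyperboloid coordinates, let $b(x)=\log(x_0-x_1)$, a Busemann function. We use the statistics $D=b(\lambda_1)-b(\lambda_2)$ and $S=\log\cosh d(\lambda_1,\lambda_2)$. Writing $\lambda_a=y\cosh r_a+v_a\sinh r_a$ gives

$$\begin{aligned}b(\lambda_a)-b(y)&=\log\cosh r_a+\log(1-\omega\tanh r_a),\\ S&=\log\cosh r_1+\log\cosh r_2+\log(1-\omega\tanh r_1\tanh r_2).\end{aligned}$$

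Each line has its own $\omega$, independent of the radii. So the laws of $D$ and $S$ do not depend on the prior.

For $x\in[0,1]$, convexity gives $|\log(1-\omega x)|\le x|\log(1-|\omega|)|$. Splitting the expectation at $|\omega|=1/2$ then gives

$$\mathbb E\log^2(1-\omega x)\lesssim x^2/k. \tag{9}$$

Together with (6) and (7), this yields

$$\operatorname{Var}D\lesssim\frac1\theta,\qquad\operatorname{Var}S\lesssim\frac{k}{\theta(k+\theta)}.$$

For the means, put $g_x(r)=\mathbb E_\omega\log(\cosh r-x\omega\sinh r)$. Averaging over $\pm\omega$,

$$g_x'(r)=\tanh r\cdot\mathbb E\,\frac{1-x^2\omega^2}{1-x^2\omega^2\tanh^2r}\in\big[\tfrac12\tanh r,\ \tanh r\big].$$

By (7) and (8), $-\partial_\vartheta\mathbb E\,g_x(r)=\operatorname{Cov}(g_x(r),r^2)\asymp k/\theta^2$, uniformly in $x\in[0,1]$.

Taking $x=1$ shows that $\mathbb ED=\ell(\theta_1)-\ell(\theta_2)$ with $|\ell'|\asymp k/\theta^2$. Conditioning on the other radius shows that both partial derivatives of $-\mathbb ES$ are $\asymp k/\theta^2$. Apply Lemmas 4 and 2(iii), first to $(S,D)$ and then to the three pairwise versions of $S$:

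$$\mathcal R_2\lesssim\frac{\theta^3}{nk^2},\qquad\mathcal R_m\le\mathcal R_3\lesssim\frac{\theta^3}{nk(k+\theta)}\quad(m\ge3).$$

*Step 3: lower bound with known labels.* Compare $\theta_1=\theta$ with $\theta_1=(1+\eta)\theta$, where $0<\eta\le1$. By (6), the Kullback–Leibler divergence of the sample is $\lesssim n\eta^2k(k+\theta)/\theta$. The two-point bound gives

$$\frac{\mathcal R_m}{\theta^2}\gtrsim\frac{\theta}{nk(k+\theta)}$$

for every $m$. This settles $m\ge3$, and also $m=2$ when $\theta\le k$.

*Step 4: lower bound for two sources when $\theta\ge k$.* Use the prior $p(y)\propto\cosh^{-k}d(o,y)$, which is integrable. Let $Q$ be the density of the votes under $(\theta_1,\theta_2)=(\theta,(1+\eta)\theta)$. Let $Q'$ be the density with the two parameters exchanged. We show that

$$\iint\frac{(Q-Q')^2}{Q+Q'}\lesssim\frac{\eta^2k^2}{\theta}. \tag{10}$$

Fix $\lambda_1\neq\lambda_2$, and let $\sigma$ be the reflection in their perpendicular bisector. Put $h(y)=K_{\theta_1}(y,\lambda_1)K_{\theta_2}(y,\lambda_2)$. Then $Q=\int ph$ and $Q'=\int p\,(h\circ\sigma)$, so

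$$Q\pm Q'=\tfrac12\int(p\pm p\circ\sigma)(h\pm h\circ\sigma).$$

Define

$$X=\frac{p-p\circ\sigma}{p+p\circ\sigma},\qquad Y=\frac{h-h\circ\sigma}{h+h\circ\sigma}.$$

The product $X^2Y^2$ is unchanged by $\sigma$ and by exchanging the votes. By Cauchy–Schwarz in $y$, the left side of (10) is therefore at most $2\,\mathbb E[X^2Y^2]$, where $(y,\lambda_1,\lambda_2)$ is drawn from the first model. Directly from the form of $h$,

$$|Y|\le\min\{1,\ \eta\theta\,|r_1^2-r_2^2|\}. \tag{11}$$

To bound $X$, let $u=d(y,\sigma y)$. By isotropy, given $(y,r_1,r_2,u)$, the direction from $y$ to $\sigma y$ is uniform. The law of cosines gives

$$\frac{p(\sigma y)}{p(y)}=(\cosh u-x\omega\sinh u)^{-k},\qquad x=\tanh d(o,y).$$

Now $|X|$ is at most the absolute logarithm of this ratio. If $u^2\le1/k$, then (9) bounds the conditional mean of $X^2$ by $Ck^2(u^4+u^2/k)\lesssim ku^2$. If $u^2>1/k$, we use $X^2\le1$. In both cases the conditional mean is $\lesssim k\tanh^2(u/2)$.

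The bisector is Lorentz-orthogonal to $\lambda_1-\lambda_2$ and lies at distance $u/2$ from $y$. Hence

$$\tanh(u/2)=\frac{|\cosh r_1-\cosh r_2|}{\|v_1\sinh r_1-v_2\sinh r_2\|}.$$

Let $\bar r=\max\{r_1,r_2\}$. The numerator is at most $|r_1-r_2|\sinh\bar r$. When $|\langle v_1,v_2\rangle|\le1/2$, the denominator is at least $(\sqrt3/2)\sinh\bar r$. The complementary event has probability at most $4/k$. On that event the denominator is still at least $|\sinh r_1-\sinh r_2|$, so the ratio is at most $\tanh((r_1+r_2)/2)$. Therefore

$$\mathbb E[X^2\mid r_1,r_2]\lesssim k(r_1-r_2)^2+(r_1+r_2)^2. \tag{12}$$

Since $\theta\ge k$, both radial modes are of order $\sqrt{k/\theta}$. By the equation for $r_*$, they are within a factor $1+\eta$ of each other. With $z=\eta\sqrt k$, (6) gives

$$\|r_1-r_2\|_8\lesssim\frac{1+z}{\sqrt\theta},\qquad\|r_1+r_2\|_8\lesssim\sqrt{\frac k\theta}.$$

As $Y$ depends only on the radii, (11), (12) and Cauchy–Schwarz yield

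$$\mathbb E[X^2Y^2]\lesssim\frac{k(1+z^2)}{\theta}\,\min\{1,\ z^2(1+z^2)\}\lesssim\frac{kz^2}{\theta}.$$

This proves (10).

The left side of (10) dominates the squared Hellinger distance between $Q$ and $Q'$. Take $\eta^2=c\min\{1,\theta/(nk^2)\}$ with $c$ small. The two-point bound gives $\mathcal R_2\gtrsim\eta^2\theta^2$, as claimed. ∎
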